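# Eigenvalue optimization for an elastic structure: A short proof of continuity, differentiability and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-phase-field model of Garcke, Hüttl and Knopf for optimizing the eigenvalues of an elastic structure is revisited. We give a short proof that simple eigenvalues and their eigenfunctions are continuously Fréchet differentiable with respect to the phase-field. It rests on an explicit formula for the eigenfunction in terms of the eigenvalue, and uses neither the implicit function theorem nor contour integrals. Weak continuity, semi-differentiability, the existence of a minimizer and the optimality system are recovered as well.

## 1 Introduction

The natural frequencies of an elastic body depend on the arrangement of its materials, and a designer who wants to avoid resonance has to control this dependence. Phase-field models for structural optimization (see [3, 4]) encode the arrangement by a function $\varphi$ on a fixed domain $\Omega$. In this framework, Garcke, Hüttl and Knopf [5] studied the eigenvalue problem

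$$
\begin{cases}
-\nabla\cdot[\mathbb C(\varphi)\mathcal E(w)]=\lambda\rho(\varphi)w&\text{in }\Omega,\\
w=0&\text{on }\Gamma_D,\\
[\mathbb C(\varphi)\mathcal E(w)]n=0&\text{on }\partial\Omega\setminus\Gamma_D,
\end{cases}\tag{1.1}
$$

and minimized the sum of a function of finitely many eigenvalues and a Ginzburg–Landau energy. The sharp-interface limit and an analogue for the Laplacian were later examined in [6] and [7], respectively.

The central theorem of [5] states that a simple eigenvalue $\lambda_i^\varphi$ and its normalized eigenfunction are $C^1$ functions of $\varphi$. It leads to first-order optimality conditions, while a weak continuity theorem gives the existence of an optimal design. We reprove all of these results.

There are two standard ways to differentiate a simple eigenpair. The first applies the implicit function theorem to the eigenvalue equation coupled with a normalization (see, e.g., [5, 10, 13]). The second complexifies the problem and integrates the resolvent along a contour [11]. For matrices, streamlined proofs of both kinds are given in [8]. Either method constructs a branch of eigenpairs, which must afterwards be identified with the $i$-th one.

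In a symmetric problem this construction can be skipped. The $i$-th eigenvalue exists in advance, and the max–min principle shows that it is continuous. We therefore treat it as a known coefficient. Write (1.1), for a phase-field $\vartheta$ near $\varphi$, as $u=\lambda T_\vartheta u$ with $T_\vartheta$ compact, and let $P$ project onto the eigenspace of $\lambda_i^\varphi$. Adding $Pu$ to both sides shows that every eigenfunction to $\lambda_i^\vartheta$ satisfies

$$u=(I-\lambda_i^\vartheta T_\vartheta+P)^{-1}Pu.\tag{1.2}$$

If $P$ has rank one, this formula says that $\lambda_i^\vartheta$ is simple, selects a sign for its eigenfunction $w_i^\vartheta$, and shows that the eigenfunction is as regular as the eigenvalue and the coefficients. The proof then runs as follows:

$$\lambda_i\in C^0\ \Longrightarrow\ w_i\in C^0\ \Longrightarrow\ \lambda_i\in C^1\ \Longrightarrow\ w_i\in C^1 .$$

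The outer implications are (1.2). The middle one comes from testing two eigenvalue equations with each other's solutions. No nonlinear equation has to be solved, no solvability theory for a linearized system is needed, and no branch has to be identified. Formula (1.2) also gives the convergence of eigenfunctions at multiple eigenvalues. Together with one operator estimate, it replaces the semicontinuity arguments and the induction over $i$ in [5].

The individual ingredients are classical, and our contribution is their arrangement. The closest argument we know is that of Lax for matrices [12, Ch. 9]. He also reads off the eigenvector from a nonsingular linear system, but first differentiates the eigenvalue by applying the implicit function theorem to the characteristic polynomial. Removing a kernel by adding a finite-rank operator is E. Schmidt's device from branching theory (see [16]). Comparing eigenvalues through inverse operators is standard (see, e.g., [2, 15]). The testing argument is the usual one behind the Hellmann–Feynman formula and is used for a principal eigenvalue in, e.g., [1]. One-sided derivatives of multiple eigenvalues are also well known [9, 11, 14], and a recent treatment by subdifferentials is given in [17].

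Section 2 fixes the setting, and Section 3 rewrites the state equation in terms of operators. Section 4 recovers the continuity results of [5, Sect. 4]. Sections 5 and 6 treat differentiability and optimization. Our Theorems 5.2, 5.3, 6.1 and 6.2 contain the theorems with the same numbers in the arXiv version of [5]. The compliance terms added in [5, Sect. 7] require no further spectral theory and are not revisited. No result of [5] is used in the proofs.

## 2 Formulation of the problem

### 2.1 The design domain and the coefficients

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ be relatively open with positive surface measure. We use the real spaces

$$X=L^\infty(\Omega;\mathbb R^N),\qquad H=L^2(\Omega;\mathbb R^d),\qquad V=\{u\in H^1(\Omega;\mathbb R^d): u=0\text{ on }\Gamma_D\}$$

with their usual norms, and write $\mathcal E(u)=\frac12(\nabla u+\nabla u^T)$.

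The density $\rho$ and the entries of the elasticity tensor $\mathbb C$ are assumed to lie in $C^1(\mathbb R^N)$, which is slightly less than the $C^{1,1}_{\rm loc}$ regularity in [5]. The tensor has the symmetries $\mathbb C_{ijkl}=\mathbb C_{jikl}=\mathbb C_{ijlk}=\mathbb C_{klij}$. There are constants $\rho_0,c_0>0$ with

$$\rho(p)\ge\rho_0,\qquad \mathbb C(p)\mathcal A:\mathcal A\ge c_0|\mathcal A|^2$$

for all $p\in\mathbb R^N$ and all symmetric matrices $\mathcal A$.

We say that $\varphi_k\to\varphi$ *boundedly* if $(\varphi_k)$ is bounded in $X$ and converges to $\varphi$ in measure. This covers convergence in $X$. Since $H^1(\Omega)$ embeds compactly into $L^2(\Omega)$, it also covers sequences that are bounded in $X$ and converge weakly in $H^1$.

### 2.2 The state equation

For $\varphi\in X$ and $u,v\in V$, set

$$a_\varphi(u,v)=\int_\Omega\mathbb C(\varphi)\mathcal E(u):\mathcal E(v)\,dx,\qquad b_\varphi(u,v)=\int_\Omega\rho(\varphi)\,u\cdot v\,dx.$$

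Both forms are bounded and symmetric. Korn's inequality, $\|u\|_V\le C\|\mathcal E(u)\|_{L^2}$ for $u\in V$, gives a constant $\alpha>0$ independent of $\varphi$ such that

$$a_\varphi(u,u)\ge\alpha\|u\|_V^2.\tag{2.1}$$

A function $w\in V\setminus\{0\}$ is an *eigenfunction* to the *eigenvalue* $\lambda$ if

$$a_\varphi(w,\eta)=\lambda\, b_\varphi(w,\eta)\quad\text{for all }\eta\in V.\tag{2.2}$$

It is *normalized* if $b_\varphi(w,w)=1$. An eigenvalue is *simple* if its eigenspace has dimension one.

### 2.3 The structural optimization problem

Let $G=\{p\in[0,\infty)^N:\sum_jp^j=1\}$. Fix $m\in G$ and disjoint measurable sets $S_0,S_1\subset\Omega$. The admissible set $\Phi_{\rm ad}$ consists of all $\varphi\in H^1(\Omega;\mathbb R^N)$ that take values in $G$ a.e., have mean value $m$, and satisfy $\varphi^N=0$ a.e. on $S_0$ and $\varphi^N=1$ a.e. on $S_1$. It is convex, closed in $H^1$ and bounded in $X$. The problem is to minimize

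$$J(\varphi)=\Psi(\lambda_{i_1}^\varphi,\dots,\lambda_{i_l}^\varphi)+\gamma\int_\Omega\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon\psi_0(\varphi)\Big)dx\quad\text{over }\Phi_{\rm ad}.\tag{P}$$

Here $\gamma,\varepsilon>0$, $\psi_0\in C^1(\mathbb R^N)$, and $\Psi\in C^1((0,\infty)^l)$ is bounded below. The obstacle part of the potential in [5] vanishes on $\Phi_{\rm ad}$ and is therefore omitted.

## 3 Analysis of the state equation

Define $A_\varphi:V\to V$, $B_\varphi:V\to H$ and $R_\varphi:H\to V$ by

$$(A_\varphi u,v)_V=a_\varphi(u,v),\qquad B_\varphi u=\sqrt{\rho(\varphi)}\,u,\qquad R_\varphi=A_\varphi^{-1}B_\varphi^*.$$

By (2.1), the self-adjoint operator $A_\varphi$ is indeed invertible, with $\|A_\varphi^{-1}\|\le1/\alpha$. The operator $B_\varphi$ is compact and injective and has dense range. In particular, $R_\varphi$ is compact. Since $b_\varphi(u,v)=(B_\varphi u,B_\varphi v)_H$, equation (2.2) is equivalent to

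$$w=\lambda R_\varphi B_\varphi w.\tag{3.1}$$

**Theorem 3.1** (Eigenvalues and eigenfunctions). *For every $\varphi\in X$, the eigenvalues of (2.2), counted with multiplicity, form a sequence $0<\lambda_1^\varphi\le\lambda_2^\varphi\le\dots\to\infty$. There are corresponding $b_\varphi$-orthonormal eigenfunctions $w_1,w_2,\dots$ which form an orthogonal basis of $(V,a_\varphi)$. Moreover,*

$$\big|1/\lambda_i^\vartheta-1/\lambda_i^\varphi\big|\le\|B_\vartheta R_\vartheta-B_\varphi R_\varphi\|\quad\text{for all }\vartheta\in X,\ i\in\mathbb N.\tag{3.2}$$

**Proof.** We drop the index $\varphi$. The operator $K=BR=BA^{-1}B^*$ on $H$ is compact and self-adjoint. As $B^*$ is injective, $(Ky,y)_H>0$ for $y\ne0$. The spectral theorem and the max–min principle for such operators give an orthonormal basis $(y_n)$ of $H$ with $Ky_n=y_n/\lambda_n$ and $0<\lambda_n\nearrow\infty$, where

$$1/\lambda_i=\max_{L\subset H,\ \dim L=i}\ \ \min_{y\in L,\ \|y\|_H=1}(Ky,y)_H .$$

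Replacing $K$ by $\tilde K$ changes the right-hand side by at most $\|\tilde K-K\|$, which gives (3.2).

The functions $w_n=\lambda_nRy_n$ satisfy $Bw_n=y_n$, so they are $b$-orthonormal and solve (3.1). Conversely, $B$ maps the solutions of (3.1) injectively to solutions of $y=\lambda Ky$. Hence the $\lambda_n$ are all the eigenvalues, with the correct multiplicities. Finally, the identity $a(w_n,v)=\lambda_n(y_n,Bv)_H$ shows that the $w_n$ are $a$-orthogonal and that only $v=0$ is $a$-orthogonal to all of them. ∎

We will repeatedly use a consequence of the Neumann series: the invertible operators on a Banach space form an open set, on which inversion is smooth.

**Lemma 3.2** (Dependence of the operators on the phase-field).

*(a) The maps $\varphi\mapsto A_\varphi,B_\varphi,R_\varphi$ are of class $C^1$ on $X$ with respect to the operator norms.*

*(b) If $\varphi_k\to\varphi$ boundedly, then $B_{\varphi_k}\to B_\varphi$ and $R_{\varphi_k}\to R_\varphi$ in operator norm.*

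**Proof.** Let $g$ be $\sqrt\rho$ or an entry of $\mathbb C$.

(a) Since $g'$ is uniformly continuous on bounded sets, $\varphi\mapsto g(\varphi)$ is $C^1$ from $X$ to $L^\infty(\Omega)$, with derivative $h\mapsto g'(\varphi)h$. The operators $A_\varphi$ and $B_\varphi$ depend linearly and boundedly on these functions. Adjoints, inverses and products preserve the class $C^1$.

(b) By dominated convergence, $g(\varphi_k)f\to g(\varphi)f$ in $L^2$ for each $f\in L^2(\Omega)$. In particular, $A_{\varphi_k}u\to A_\varphi u$ in $V$ for each $u\in V$.

A bounded sequence of operators that converges pointwise converges uniformly on compact sets. It thus converges in norm after composition on the right with a compact operator. Applying this to the embedding $V\hookrightarrow H$ gives $B_{\varphi_k}\to B_\varphi$ in norm. Applying it to $R_\varphi$ then gives

$$A_{\varphi_k}(R_{\varphi_k}-R_\varphi)=(B_{\varphi_k}-B_\varphi)^*+(A_\varphi-A_{\varphi_k})R_\varphi\to0$$

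in norm. It remains to use $\|A_{\varphi_k}^{-1}\|\le1/\alpha$. ∎

## 4 Continuity of the eigenvalues and eigenfunctions

### 4.1 Continuity of the eigenvalues

**Theorem 4.1** (Weak continuity and local Lipschitz continuity). *Let $i\in\mathbb N$. If $\varphi_k\to\varphi$ boundedly, then $\lambda_i^{\varphi_k}\to\lambda_i^\varphi$. Moreover, $\varphi\mapsto\lambda_i^\varphi$ is locally Lipschitz continuous on $X$.*

**Proof.** By (3.2) and Lemma 3.2, both assertions hold for the positive function $\varphi\mapsto1/\lambda_i^\varphi$, and hence for its reciprocal. ∎

### 4.2 A representation formula for the eigenfunctions

Fix $\varphi\in X$ and $i\in\mathbb N$. Let $W$ be the finite-dimensional eigenspace of $\lambda_i^\varphi$, and let $P:V\to W$ be the $b_\varphi$-orthogonal projection. For $\vartheta\in X$, define the bounded operator

$$M_\vartheta=I-\lambda_i^\vartheta R_\vartheta B_\vartheta+P:\ V\to V.\tag{4.1}$$

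By Lemma 3.2 and Theorem 4.1, the map $\vartheta\mapsto M_\vartheta$ turns bounded convergence into norm convergence. In particular, it is continuous on $X$.

**Lemma 4.2** (Representation formula). *The operator $M_\varphi$ is invertible and is the identity on $W$. Whenever $M_\vartheta$ is invertible, every eigenfunction $u$ to $\lambda_i^\vartheta$ satisfies*

$$u=M_\vartheta^{-1}Pu.\tag{4.2}$$

**Proof.** The operator $M_\varphi$ is diagonal in the orthogonal basis $(w_n)$ of Theorem 3.1. Its $n$-th entry is $1$ if $\lambda_n^\varphi=\lambda_i^\varphi$, and $1-\lambda_i^\varphi/\lambda_n^\varphi$ otherwise. These entries are nonzero and tend to $1$, which proves the first assertion. The second holds because (3.1) gives $M_\vartheta u=Pu$. ∎

### 4.3 Continuity of the eigenfunctions

**Corollary 4.3** (Eigenfunctions to arbitrary eigenvalues). *Let $\varphi_k\to\varphi$ boundedly, and let $u_k$ be a normalized eigenfunction to $\lambda_i^{\varphi_k}$. Then a subsequence of $(u_k)$ converges strongly in $V$ to a normalized eigenfunction to $\lambda_i^\varphi$.*

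**Proof.** As $\rho_0\|u_k\|_H^2\le1$, the sequence $(Pu_k)$ is bounded in $W$. Pass to a subsequence with $Pu_k\to u\in W$. For large $k$ the operator $M_{\varphi_k}$ is invertible, and

$$u_k=M_{\varphi_k}^{-1}Pu_k\to M_\varphi^{-1}u=u\quad\text{in }V.$$

Furthermore, $\|B_\varphi u\|_H=\lim\|B_{\varphi_k}u_k\|_H=1$. ∎

**Corollary 4.4** (Eigenfunctions to simple eigenvalues). *Let $\lambda_i^\varphi$ be simple, with normalized eigenfunction $w$. There is an open ball $U\subset X$ centered at $\varphi$ such that, for $\vartheta\in U$, the operator $M_\vartheta$ is invertible, the eigenvalue $\lambda_i^\vartheta$ is simple, and*

$$w_i^\vartheta=\frac{M_\vartheta^{-1}w}{\|B_\vartheta M_\vartheta^{-1}w\|_H}\tag{4.3}$$

*is its only normalized eigenfunction with $b_\varphi(w_i^\vartheta,w)>0$. The map $\vartheta\mapsto w_i^\vartheta$ is continuous from $U$ to $V$, and $w_i^\varphi=w$.*

**Proof.** Choose $U$ so small that $M_\vartheta$ is invertible on it, and put $z=M_\vartheta^{-1}w\neq0$. Formula (4.2) now reads $u=b_\varphi(u,w)z$. The eigenspace of $\lambda_i^\vartheta$ is nontrivial, so it is the line spanned by $z$. Taking $u=z$ gives $b_\varphi(z,w)=1$, which settles the sign. The remaining assertions can be read off from (4.3). ∎

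## 5 Differentiability of the eigenvalues and eigenfunctions

### 5.1 A difference identity

For $\vartheta,h\in X$ and $u,v\in V$, set

$$q_i^\vartheta(h;u,v)=\int_\Omega[\mathbb C'(\vartheta)h]\,\mathcal E(u):\mathcal E(v)\,dx-\lambda_i^\vartheta\int_\Omega[\rho'(\vartheta)h]\,u\cdot v\,dx.\tag{5.1}$$

This is a bounded trilinear form on $X\times V\times V$. It depends continuously on $\vartheta\in X$ in norm, because $\mathbb C'(\vartheta),\rho'(\vartheta)\in L^\infty$ and $\lambda_i^\vartheta$ do.

**Lemma 5.1** (Difference of two eigenvalues). *Let $u$ and $v$ be eigenfunctions to $\lambda_i^{\vartheta+h}$ and $\lambda_i^\vartheta$, respectively. Then, for fixed $\vartheta$ and $i$ and uniformly in $u$ and $v$,*

$$(\lambda_i^{\vartheta+h}-\lambda_i^\vartheta)\,b_{\vartheta+h}(u,v)=q_i^\vartheta(h;u,v)+o(\|h\|_X)\,\|u\|_V\|v\|_V\quad\text{as }h\to0.\tag{5.2}$$

**Proof.** Test the equation for $u$ with $v$, and the equation for $v$ with $u$. By symmetry of the forms, the left-hand side of (5.2) equals

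$$(a_{\vartheta+h}-a_\vartheta)(u,v)-\lambda_i^\vartheta\,(b_{\vartheta+h}-b_\vartheta)(u,v).$$

Now expand $\mathbb C(\vartheta+h)$ and $\rho(\vartheta+h)$ to first order in $L^\infty$. ∎

### 5.2 Semi-differentiability of the eigenvalues

The next result concerns multiple eigenvalues and is not needed for Theorem 5.3.

**Theorem 5.2** (Semi-differentiability). *Let $\varphi,h\in X$, and let $\lambda_i^\varphi=\dots=\lambda_j^\varphi$ be all the repetitions of one eigenvalue, with eigenspace $W$. Then the limits*

$$(\lambda_n^\varphi)'h:=\lim_{t\searrow0}\frac{\lambda_n^{\varphi+th}-\lambda_n^\varphi}{t},\qquad n=i,\dots,j,$$

*exist. They are the eigenvalues, in nondecreasing order, of the symmetric form $q_i^\varphi(h;\cdot,\cdot)$ on the Euclidean space $(W,b_\varphi)$. In particular,*

$$(\lambda_1^\varphi)'h=\min\{q_1^\varphi(h;u,u): u\text{ is a normalized eigenfunction to }\lambda_1^\varphi\}.\tag{5.3}$$

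**Proof.** Let $t_k\searrow0$, and choose $b_{\varphi+t_kh}$-orthonormal eigenfunctions $u_n^k$ to $\lambda_n^{\varphi+t_kh}$ for $i\le n\le j$. By Corollary 4.3, $u_n^k\to u_n\in W$ in $V$ along a common subsequence. The limits are $b_\varphi$-orthonormal and hence form a basis of $W$.

Apply (5.2) at $\varphi$ with index $n$, increment $t_kh$ and $u=u_n^k$, and divide by $t_k$. The choice $v=u_n$ shows that the $n$-th difference quotient converges to some number $d_n$. A general $v\in W$ then gives

$$q_i^\varphi(h;u_n,v)=d_n\,b_\varphi(u_n,v).$$

The difference quotients are nondecreasing in $n$, so $d_i\le\dots\le d_j$ are the ordered eigenvalues of the form. They depend neither on $(t_k)$ nor on the subsequence, which proves the claim. ∎

### 5.3 Fréchet differentiability of simple eigenpairs

**Theorem 5.3** (Fréchet differentiability). *Let $\varphi\in X$, and let $\lambda_i^\varphi$ be simple with normalized eigenfunction $w$. With $U$ and $w_i^\vartheta$ as in Corollary 4.4, the map*

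$$U\to V\times\mathbb R,\qquad\vartheta\mapsto(w_i^\vartheta,\lambda_i^\vartheta),$$

*is continuously Fréchet differentiable. For every $h\in X$,*

$$(\lambda_i^\varphi)'h=\int_\Omega[\mathbb C'(\varphi)h]\,\mathcal E(w):\mathcal E(w)\,dx-\lambda_i^\varphi\int_\Omega[\rho'(\varphi)h]\,|w|^2\,dx,\tag{5.4}$$

*and $\dot w=(w_i^\varphi)'h$ is the unique element of $V$ satisfying*

$$a_\varphi(\dot w,\eta)-\lambda_i^\varphi b_\varphi(\dot w,\eta)=-q_i^\varphi(h;w,\eta)+[(\lambda_i^\varphi)'h]\,b_\varphi(w,\eta)\quad\text{for all }\eta\in V,\tag{5.5}$$

$$b_\varphi(\dot w,w)=-\frac12\int_\Omega[\rho'(\varphi)h]\,|w|^2\,dx.\tag{5.6}$$

**Proof.** Fix $\vartheta\in U$ and take $u=w_i^{\vartheta+h}$ and $v=w_i^\vartheta$ in (5.2). By Corollary 4.4, $u\to v$ in $V$ as $h\to0$. Thus $b_{\vartheta+h}(u,v)\to1$ and $q_i^\vartheta(h;u-v,v)=o(\|h\|_X)$, so that

$$\lambda_i^{\vartheta+h}-\lambda_i^\vartheta=q_i^\vartheta(h;w_i^\vartheta,w_i^\vartheta)+o(\|h\|_X).$$

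The functional $q_i^\vartheta(\,\cdot\,;w_i^\vartheta,w_i^\vartheta)\in X^*$ depends continuously on $\vartheta$. Hence $\lambda_i$ is $C^1$ on $U$, and (5.4) holds.

By (4.1) and Lemma 3.2(a), the map $\vartheta\mapsto M_\vartheta$ is therefore $C^1$ on $U$. By (4.3), so is $\vartheta\mapsto w_i^\vartheta$.

Differentiating $a_\vartheta(w_i^\vartheta,\eta)=\lambda_i^\vartheta b_\vartheta(w_i^\vartheta,\eta)$ and $b_\vartheta(w_i^\vartheta,w_i^\vartheta)=1$ at $\varphi$ yields (5.5) and (5.6). The difference of two solutions is a multiple of $w$ by (5.5) and simplicity. It is $b_\varphi$-orthogonal to $w$ by (5.6), and so it vanishes. ∎

**Remark 5.4.** Since $H^1\cap L^\infty$ embeds continuously into $X$, restriction to this space gives [5, Thm. 5.3]. Indeed, for any $r>0$ and $\kappa\in(0,1)$, continuity allows us to shrink $U$ so that $(w_i^\vartheta,\lambda_i^\vartheta)$ stays within distance $r$ of $(w,\lambda_i^\varphi)$ and $b_\varphi(w_i^\vartheta,w)>\kappa$. The latter is the sign condition used there. The factor $h$ in (5.6) is missing from the statement in the first arXiv version of [5], but appears in its proof.

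## 6 Eigenvalue optimization

With Sections 4 and 5 at hand, problem (P) is treated by the usual arguments, as in [5].

**Theorem 6.1** (Existence of an optimal design). *If $\Phi_{\rm ad}\ne\emptyset$, then (P) has a global minimizer.*

**Proof.** The function $\Psi$ is bounded below, and $\psi_0$ is bounded on the compact set $G$. Thus $J$ is bounded below, and any minimizing sequence is bounded in $H^1$ and in $X$. A subsequence converges weakly in $H^1$, and hence boundedly, to some $\varphi$. This limit lies in the closed convex set $\Phi_{\rm ad}$.

Along the subsequence, the term with $\Psi$ converges by Theorem 4.1, and the term with $\psi_0$ converges by dominated convergence. The gradient term is weakly lower semicontinuous. Hence $J(\varphi)\le\inf_{\Phi_{\rm ad}}J$. ∎

**Theorem 6.2** (The optimality system). *Let $\varphi\in\Phi_{\rm ad}$ be a local minimizer of (P) with respect to the norm of $H^1\cap L^\infty$. Suppose that $\lambda_{i_1}^\varphi,\dots,\lambda_{i_l}^\varphi$ are simple, with normalized eigenfunctions $w_{i_1},\dots,w_{i_l}$. Then each pair $(w_{i_j},\lambda_{i_j}^\varphi)$ solves (1.1) weakly, and for all $\vartheta\in\Phi_{\rm ad}$,*

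$$
\begin{aligned}
0\le{}&\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla(\vartheta-\varphi)\,dx+\frac\gamma\varepsilon\int_\Omega\psi_0'(\varphi)(\vartheta-\varphi)\,dx\\
&+\sum_{j=1}^l\partial_j\Psi(\lambda_{i_1}^\varphi,\dots,\lambda_{i_l}^\varphi)\;q_{i_j}^\varphi(\vartheta-\varphi;w_{i_j},w_{i_j}),
\end{aligned}\tag{6.1}
$$

*where $q_{i_j}^\varphi$ is given by (5.1).*

**Proof.** The state equations hold by definition. By convexity, $\varphi+t(\vartheta-\varphi)\in\Phi_{\rm ad}$ for $t\in[0,1]$, so $J(\varphi+t(\vartheta-\varphi))\ge J(\varphi)$ for small $t>0$. By the chain rule and (5.4), the right derivative of the left-hand side at $t=0$ exists and equals the right-hand side of (6.1). ∎

**Remark 6.3.** This proof uses only right derivatives. By Theorem 5.2, inequality (6.1) therefore holds without any simplicity assumption if the last factor in the sum is replaced by $(\lambda_{i_j}^\varphi)'(\vartheta-\varphi)$. For a multiple first eigenvalue, (5.3) gives the variant stated in [5, Rem. 6.3].

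## References

[1] C. Anedda, F. Cuccu, *Maximization and minimization of the principal eigenvalue of the Laplacian with indefinite weight under Dirichlet and Robin boundary conditions on classes of rearrangements*, arXiv:2408.04634.

[2] G. Barbatis, V. I. Burenkov, P. D. Lamberti, *Stability estimates for resolvents, eigenvalues and eigenfunctions of elliptic operators on variable domains*, arXiv:0810.3823.

[3] L. Blank, H. Garcke, M. H. Farshbaf-Shaker, V. Styles, *Relating phase field and sharp interface approaches to structural topology optimization*, ESAIM Control Optim. Calc. Var. 20 (2014), 1025–1058.

[4] B. Bourdin, A. Chambolle, *Design-dependent loads in topology optimization*, ESAIM Control Optim. Calc. Var. 9 (2003), 19–48.

[5] H. Garcke, P. Hüttl, P. Knopf, *Shape and topology optimization involving the eigenvalues of an elastic structure: A multi-phase-field approach*, arXiv:2005.13497 (May 2020).

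[6] H. Garcke, P. Hüttl, C. Kahle, P. Knopf, *Sharp-interface limit of a multi-phase spectral shape optimization problem for elastic structures*, arXiv:2304.02477.

[7] H. Garcke, P. Hüttl, C. Kahle, P. Knopf, T. Laux, *Phase-field methods for spectral shape and topology optimization*, ESAIM Control Optim. Calc. Var. 29 (2023), Paper No. 10.

[8] A. Greenbaum, R.-C. Li, M. L. Overton, *First-order perturbation theory for eigenvalues and eigenvectors*, SIAM Rev. 62 (2020), 463–482.

[9] E. J. Haug, B. Rousselet, *Design sensitivity analysis in structural mechanics. II. Eigenvalue variations*, J. Struct. Mech. 8 (1980), 161–186.

[10] A. Henrot, M. Pierre, *Shape Variation and Optimization*, European Mathematical Society, 2018.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[12] P. D. Lax, *Linear Algebra and Its Applications*, 2nd ed., Wiley, 2007.

[13] J. R. Magnus, *On differentiating eigenvalues and eigenvectors*, Econometric Theory 1 (1985), 179–191.

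[14] R. Petrides, D. Tewodrose, *Critical metrics of eigenvalue functionals via Clarke subdifferential*, arXiv:2403.07841.

[15] B. Rousselet, D. Chenais, *Continuité et différentiabilité d'éléments propres: application à l'optimisation de structures*, Appl. Math. Optim. 22 (1990), 27–59.

[16] M. M. Vainberg, V. A. Trenogin, *Theory of Branching of Solutions of Non-linear Equations*, Noordhoff, 1974.

[17] D. Vinokurov, *Eigenvalue optimization via a first-variation formula*, arXiv:2606.31869.
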